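\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\def\bigO{\mathcal{O}}
\def\umu{\underline{\mu}}

\title[Ask everyone, then sort!]{Ask everyone, then sort!\\
Short proofs that symmetric fair division algorithms exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake cutting algorithm is symmetric if reordering the players changes nobody's value for his or her own share. Ch\`eze proved that there are deterministic symmetric algorithms for envy-free division and for proportional division, the latter with $\bigO(n^3)$ queries for $n$ players. We deduce both theorems from one elementary lemma on sorting. We work in the Robertson-Webb model, with non-atomic measures and with answers determined by the measure and the question.

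First, we make any deterministic envy-free algorithm symmetric while multiplying its worst-case number of queries by at most $2n$, instead of $n!$. Second, we give a symmetric and proportional algorithm which divides the whole cake with $\bigO(n^2)$ queries and gives each player at most two intervals. Its analysis is self-contained and uses no matching theory.
\end{abstract}

\maketitle

\section*{Introduction}

This article is about the cake cutting problem of Steinhaus \cite{Steinhaus}. The cake is $X=[0,1]$, and the tastes of $n$ players are described by non-atomic probability measures $\mu_1,\ldots,\mu_n$ on $X$. A division is a partition $X=X_1\sqcup\ldots\sqcup X_n$ of the whole cake, in which the share $X_i$ of player $i$ is a finite union of intervals. Since points have measure zero, we ignore common endpoints of intervals.

We use the model of Robertson and Webb \cite{RobertsonWebb,Woeg}, where a mediator learns about the measures through two kinds of queries:
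\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,a)$, for $0\leq a\leq\mu_i([x,1])$, returns a point $y\geq x$ with $\mu_i([x,y])=a$.
\end{enumerate}
Several points $y$ may be suitable. We assume throughout that \emph{an answer is determined by the player's measure and the question}; for instance, players may return the leftmost suitable point. This convention makes the output of a deterministic algorithm a function of the measures, and it is implicit in \cite{Cheze}.

A division is \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for every $i$, and \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$. An algorithm with these properties may still favour some positions in the list of players: in ``Cut and Choose'' the cutter gets exactly one half, while the chooser may get more. The following notion excludes this.

\begin{Def}
For $\umu=[\mu_1,\ldots,\mu_n]$ and $\sigma\in\mathfrak{S}_n$, put $\umu^{\sigma}=[\mu_{\sigma(1)},\ldots,\mu_{\sigma(n)}]$. Let $\mathcal{F}(\umu,i)$ be the share that an algorithm $\mathcal{F}$ gives to the $i$-th player of the list $\umu$. We call $\mathcal{F}$ \emph{symmetric} if, for all $\umu$, $\sigma$ and $i$,
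$$\mu_i\big(\mathcal{F}(\umu,i)\big)=\mu_i\big(\mathcal{F}(\umu^{\sigma},\sigma^{-1}(i))\big).$$
\end{Def}

We say that an object is \emph{independent of the order} if it stays the same when the same players are listed differently. Thus symmetry means that the value received by each player is independent of the order.

Manabe and Okamoto \cite{ManabeOkamoto} introduced this notion under the name of meta-envy-freeness, and treated small numbers of players. Ch\`eze \cite[Theorems 2 and 3]{Cheze} solved the general case with two constructions. The first runs an envy-free algorithm on all $n!$ orderings, and selects one result by means of two orders on partitions. The second is a proportional algorithm with $\bigO(n^3)$ queries. It builds on Kuhn's algorithm \cite{Kuhn}, hence on the Frobenius-K\"onig theorem. It lists all maximal allocations of pieces to players, selects one, and recurses on disconnected subcakes. Aigner-Horev and Segal-Halevi \cite{AHSH} made its running time polynomial, using a structure theorem for envy-free matchings and a minimum-weight matching algorithm.

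We give short proofs of Ch\`eze's two theorems, in the following stronger forms.

\begin{Thm}\label{thm:ef}
Every deterministic envy-free algorithm $f$ in the Robertson-Webb model which stops on all inputs can be turned into a deterministic, symmetric and envy-free algorithm. If $f$ uses at most $T(n)$ queries, then the new algorithm uses at most $2n\,T(n)$ queries.
\end{Thm}

Such an $f$ exists for every $n$ by Brams and Taylor \cite{BramsTaylor}, and one with finite $T(n)$ by Aziz and Mackenzie \cite{AzizMackenzie}. Hence deterministic, symmetric and envy-free algorithms exist for every $n$. As in \cite{Cheze}, we take the existence of $f$ from the literature. The second theorem needs no outside result.

\begin{Thm}\label{thm:prop}
There is a deterministic, symmetric and proportional algorithm which uses at most $10n^2/3$ queries in the Robertson-Webb model and gives each player at most two intervals.
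\end{Thm}

The idea is to put every question to every player, and to keep the players sorted by their answers. The pieces produced by any deterministic algorithm then become independent of the order, and this gives Theorem~\ref{thm:ef} at once. For Theorem~\ref{thm:prop}, we use the same idea to give everybody a piece worth \emph{exactly} $1/n$. Proportionality is then secured, so the leftover may go to any group of players, provided that the group is independent of the order and agrees on how to cut the leftover equally. Separating these two tasks removes the matchings and the disconnected subcakes.

Several ingredients are borrowed. From \cite{Cheze} come the observation that the pieces of an envy-free division determine the values received, and the idea of asking all players for an equal partition and comparing their marks lexicographically. The pieces worth $1/n$ come from the last diminisher procedure of Banach and Knaster \cite{Steinhaus}, in the form where the leftmost mark wins \cite{DubinsSpanier}. Giving a leftover to players who agree that its parts are equal is also how the protocol of \cite{BramsTaylor} ends. Sorting words letter by letter and continuing with the smaller part of a set are standard techniques of partition refinement, see \cite{PaigeTarjan}.

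\subsection*{Structure of the paper}
Section~\ref{sec:ef} contains the sorting lemma and the proof of Theorem~\ref{thm:ef}. Section~\ref{sec:prop} proves Theorem~\ref{thm:prop}. Section~\ref{sec:conclusion} lists two remaining questions.

\section{A symmetric and envy-free algorithm by sorting}\label{sec:ef}

\subsection{One table and one algorithm}

A \emph{poll} consists in putting the same question, $eval(x,y)$ or $cut(x,a)$, to all $n$ players. If $a>\mu_i([x,1])$, we record $+\infty$ as the answer of player $i$ to $cut(x,a)$. The mediator detects this case by first asking $eval_i(x,1)$, so a poll costs at most $2n$ queries. An algorithm making $T$ queries can be viewed as one making $T$ polls and ignoring the answers it does not need.

\medskip
\noindent\texttt{Sort}\\
\textsf{Inputs:} A list $\umu$, and a deterministic algorithm $f$ which works by polls and stops on every list of $n$ measures.\\
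\textsf{Outputs:} An output $Y$ of $f$, and a permutation $\pi\in\mathfrak{S}_n$.
\begin{enumerate}
\item Create a table with $n$ empty rows, row $i$ being owned by player $i$.
\item Run $f$. Whenever it asks for a poll:
\begin{enumerate}
\item make this poll, and append each player's answer to his or her row;
\item sort the rows in increasing lexicographic order, where owners move with their rows and equal rows keep their relative order;
\item for each $k$, report the last entry of row $k$ to $f$ as the answer of its $k$-th player.
\end{enumerate}
\item When $f$ stops, return its output $Y$ and the permutation $\pi$ such that $\pi(k)$ owns row $k$.
\end{enumerate}

The player whom $f$ regards as the $k$-th may change during the run. The point of the next proof is that $f$ cannot notice this.

\begin{Lem}\label{lem:sort}
The algorithm \texttt{Sort} stops, makes the same polls as $f$ makes on $\umu^{\pi}$, and returns $Y=f(\umu^{\pi})$. Moreover, $Y$ is independent of the order.
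\end{Lem}

\begin{proof}
Before a poll, the rows are sorted and have the same length. Appending one entry to each cannot reverse the order of two different rows. So Step (2b) only permutes rows which were equal before the poll, and the old columns do not change. Consequently, after each poll, row $k$ is both the list of answers reported to $f$ for its $k$-th player and the list of true answers of its current owner $\pi(k)$. Since $f$ is deterministic, the run so far is an initial part of the run of $f$ on $\umu^{\pi}$, for the current $\pi$. The runs of $f$ on the $n!$ orderings are all finite, so \texttt{Sort} stops, and the first assertion follows.

The table, with the owners forgotten, is independent of the order. This holds at the start. If it holds before a poll, then all questions up to and including this poll are independent of the order, because the table determines them. So is each player's list of answers, and hence so is the sorted table of these lists. Finally, the last table determines $Y$.
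\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
Apply \texttt{Sort} to $\umu$ and $f$, write $Y=(Y_1,\ldots,Y_n)$, and give $Y_k$ to player $\pi(k)$. As $Y=f(\umu^{\pi})$, this division is envy-free. Thus player $i$ receives the value $\max_k\mu_i(Y_k)$, which is independent of the order because $Y$ is. Each query of $f$ has been replaced by one poll, that is, by at most $2n$ queries.
\end{proof}

\subsection{A remark on complexity}

Ch\`eze \cite[Section 3]{Cheze} asked whether his factor $n!$ can be reduced, and whether symmetric envy-free division requires $\Omega(n!)$ queries. Theorem~\ref{thm:ef} answers the first question. For the second, a recent preprint of Aziz \cite[Theorem 1 and Appendix H]{Aziz} gives a deterministic envy-free algorithm which divides the whole cake, for arbitrary non-atomic measures, with $\bigO(n^6\log n)$ queries. Granting that result, Theorem~\ref{thm:ef} gives a symmetric and envy-free algorithm with $\bigO(n^7\log n)$ queries.

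\section{A symmetric and proportional algorithm in two stages}\label{sec:prop}

\subsection{Giving exactly $1/n$ to each player}

The first stage is the last diminisher procedure, except that the last player also has to cut.

\medskip
\noindent\texttt{Shares}\\
\textsf{Input:} A list $\umu$.\\
\textsf{Output:} A partition $X=Y_1\sqcup\ldots\sqcup Y_n\sqcup R$ into intervals.
\begin{enumerate}
\item Set $x_0:=0$. All players are waiting.
\item For $j$ from $1$ to $n$:
\begin{enumerate}
\item make the poll $cut(x_{j-1},1/n)$;
\item let $x_j$ be the smallest answer of a waiting player, and let $k$ be the first waiting player in the list who gave it;
\item set $Y_k:=[x_{j-1},x_j]$; player $k$ stops waiting.
\end{enumerate}
\item Set $R:=[x_n,1]$.
\end{enumerate}

\begin{Lem}\label{lem:shares}
In \texttt{Shares}, all the $x_j$ are finite, and $\mu_k(Y_k)=1/n$ for every $k$.
\end{Lem}

\begin{proof}
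Suppose that $x_0,\ldots,x_{j-1}$ are finite, and let player $i$ be waiting at the start of round $j$. In each round $l<j$ this player answered at least $x_l$, so $\mu_i([x_{l-1},x_l])\leq 1/n$. Hence $\mu_i([x_{j-1},1])\geq 1-(j-1)/n\geq 1/n$. So $x_j$ is finite, and $[x_{j-1},x_j]$ is worth exactly $1/n$ to the player who receives it.
\end{proof}

\subsection{Giving away the leftover}

The second stage looks for a group of players who agree on an equal division of $R$ among themselves.

\medskip
\noindent\texttt{Leftover}\\
\textsf{Inputs:} A list $\umu$ and an interval $R=[x,1]$.\\
\textsf{Output:} A division of $R$ among a nonempty set $\mathcal{E}$ of players.
\begin{enumerate}
\item Let $\mathcal{E}$ be the set of all players.
\item Set $m:=|\mathcal{E}|$. Each $i\in\mathcal{E}$ marks $R$ into $m$ intervals of equal value: ask $v_i:=eval_i(x,1)$, set $y_{i,0}:=x$, and ask
$$y_{i,j}:=cut_i(y_{i,j-1},v_i/m)\quad\text{for } j=1,\ldots,m-1.$$
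Group together the players who have the same vector $(y_{i,0},\ldots,y_{i,m-1})$.
\item If there is only one group, cut $R$ at the common marks, hand the $m$ intervals to the $m$ players of $\mathcal{E}$ in the order of the list, and stop.
\item Otherwise, replace $\mathcal{E}$ by the group with the fewest players, breaking ties in favour of the lexicographically smallest vector. Go back to Step (2).
\end{enumerate}
Values $v_i=0$ and intervals reduced to a point are allowed.

\begin{Lem}\label{lem:leftover}
The algorithm \texttt{Leftover} stops after at most $4n^2/3$ queries. For a given $R$, the final set of players $\mathcal{E}$ is independent of the order, and each $i\in\mathcal{E}$ receives an interval of value $\mu_i(R)/|\mathcal{E}|$.
\end{Lem}

\begin{proof}
Step (2) uses $m^2$ queries. In Step (4) there are at least two groups, so the chosen one has between $1$ and $m/2$ players. The algorithm therefore stops, after at most $n^2(1+\frac14+\frac1{16}+\cdots)=4n^2/3$ queries. The choice in Step (4) depends only on the sizes and the vectors of the groups, so each successive $\mathcal{E}$ is independent of the order. In Step (3), every one of the $m$ intervals is worth $\mu_i(R)/m$ to player $i\in\mathcal{E}$.
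\end{proof}

\subsection{The complete algorithm}

We now combine the two stages.

\medskip
\noindent\texttt{SortProp}\\
\textsf{Input:} A list $\umu$.\\
\textsf{Output:} A division $X=X_1\sqcup\ldots\sqcup X_n$.
\begin{enumerate}
\item Apply \texttt{Sort} to $\umu$ and $f=\texttt{Shares}$, obtaining $(Y_1,\ldots,Y_n,R)$ and $\pi$. For each $k$, give $Y_k$ to player $\pi(k)$.
\item Distribute $R$ with \texttt{Leftover}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
The algorithm \texttt{SortProp} is deterministic, distributes the whole cake, and gives each player at most two intervals. By Lemma~\ref{lem:sort}, Step (1) computes the output of \texttt{Shares} on $\umu^{\pi}$. Lemmas~\ref{lem:shares} and~\ref{lem:leftover} then give
$$
\mu_i(X_i)=
\begin{cases}
1/n+\mu_i(R)/|\mathcal{E}| & \text{if } i\in\mathcal{E},\\
1/n & \text{otherwise.}
\end{cases}
$$
So the division is proportional. The interval $R$ is independent of the order by Lemma~\ref{lem:sort}, and hence so is $\mathcal{E}$ by Lemma~\ref{lem:leftover}. The same formula therefore shows that the algorithm is symmetric. Step (1) makes $n$ polls, so there are at most $2n^2+4n^2/3=10n^2/3$ queries in all.
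\end{proof}

\begin{Rem}
Here is an example of what \texttt{Sort} does. Take two players with the Lebesgue measure, and a third player $B$ whose measure has a positive density and gives $1/3$ to each of $[0,1/3]$ and $[1/3,1/2]$. In \texttt{Shares}, all three first answer $1/3$. If $B$ is first in the list, then $R=\{1\}$; otherwise $R=[5/6,1]$. With \texttt{Sort}, the final table is always
$$\begin{pmatrix}1/3&1/2&+\infty\\ 1/3&2/3&1\\ 1/3&2/3&1\end{pmatrix}$$
and $R=\{1\}$. The first poll reserves $[0,1/3]$ for the owner of the first row, and only the second poll decides that this owner is $B$.
\end{Rem}

\begin{Rem}
The mediator's own work is also small. In \texttt{Sort} it suffices to sort the new entries inside each block of previously equal rows, which takes $\bigO(n\log n)$ comparisons per poll. A round of \texttt{Leftover} sorts $m$ vectors of length $m$, which takes $\bigO(m^2\log m)$ comparisons. Thus \texttt{SortProp} can be run with $\bigO(n^2\log n)$ comparisons and arithmetic operations.
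\end{Rem}

\begin{Rem}
Two players with the same measure are either both in $\mathcal{E}$ or both outside it, so they receive the same value. The division is therefore \emph{aristotelian} in the sense of \cite{Cheze}. Hence the bound $\bigO(n^3)$ obtained there for aristotelian proportional division also drops to $\bigO(n^2)$.
\end{Rem}

\section{Conclusion}\label{sec:conclusion}

Sorting the players by their answers gives symmetric envy-free division from a single run of an envy-free algorithm. It also gives symmetric proportional division from the last diminisher procedure and a halving rule for the leftover.

We do not know whether our bounds are optimal. Deterministic proportional division needs $\Theta(n\log n)$ queries \cite{EvenPaz,EdmondsPruhs}. Can a symmetric and proportional algorithm use $o(n^2)$ queries? And can the factor $2n$ in Theorem~\ref{thm:ef} be replaced by a constant?

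\begin{thebibliography}{99}

\bibitem{AHSH} E.~Aigner-Horev and E.~Segal-Halevi, Envy-free matchings in bipartite graphs and their applications to fair division, \emph{Information Sciences} 587 (2022), 164--187. arXiv:1901.09527.

\bibitem{Aziz} H.~Aziz, A deterministic polynomial-query protocol for envy-free cake cutting, preprint, arXiv:2611.30002, 2026.

\bibitem{AzizMackenzie} H.~Aziz and S.~Mackenzie, A discrete and bounded envy-free cake cutting protocol for any number of agents, \emph{Proc. FOCS 2016}, 416--427.

\bibitem{BramsTaylor} S.~J.~Brams and A.~D.~Taylor, An envy-free cake division protocol, \emph{Amer. Math. Monthly} 102 (1995), 9--18.

\bibitem{Cheze} G.~Ch\`eze, Don't cry to be the first! Symmetric fair division algorithms exist, arXiv:1804.03833, 2018.

\bibitem{DubinsSpanier} L.~E.~Dubins and E.~H.~Spanier, How to cut a cake fairly, \emph{Amer. Math. Monthly} 68 (1961), 1--17.

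\bibitem{EdmondsPruhs} J.~Edmonds and K.~Pruhs, Cake cutting really is not a piece of cake, \emph{Proc. SODA 2006}, 271--278.

\bibitem{EvenPaz} S.~Even and A.~Paz, A note on cake cutting, \emph{Discrete Appl. Math.} 7 (1984), 285--296.

\bibitem{Kuhn} H.~W.~Kuhn, On games of fair division, in \emph{Essays in Mathematical Economics in Honor of Oskar Morgenstern}, Princeton University Press, 1967, 29--37.

\bibitem{ManabeOkamoto} Y.~Manabe and T.~Okamoto, Meta-envy-free cake-cutting protocols, \emph{Proc. MFCS 2010}, Lecture Notes in Comput. Sci. 6281, 501--512.

\bibitem{PaigeTarjan} R.~Paige and R.~E.~Tarjan, Three partition refinement algorithms, \emph{SIAM J. Comput.} 16 (1987), 973--989.

\bibitem{RobertsonWebb} J.~Robertson and W.~Webb, \emph{Cake-Cutting Algorithms: Be Fair If You Can}, A~K~Peters, 1998.

\bibitem{Steinhaus} H.~Steinhaus, The problem of fair division, \emph{Econometrica} 16 (1948), 101--104.

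\bibitem{Woeg} G.~J.~Woeginger and J.~Sgall, On the complexity of cake cutting, \emph{Discrete Optim.} 4 (2007), 213--220.

\end{thebibliography}

\end{document}
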